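\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{Performance Analysis of $l_0$ RLS for Long Filters: Steady State Deviation and a Sharp Length Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The published expressions for the steady state mean square deviation (MSD) of the $l_0$ recursive least squares (RLS) algorithm require the filter length $N$ to be much smaller than the memory $1/(1-\lambda)$. They also postulate the distribution, signs and locations of the taps. This paper analyzes the exact recursion, for independent white Gaussian regressors, without these requirements. A closed form for the steady state MSD is proved, with an error bound that allows $N(1-\lambda)$ to be of order one or to diverge. A matching lower bound reveals a threshold for $K$-sparse systems. With enough signal strength, $l_0$ RLS attains the MSD of the RLS filter that knows the support until $N(1-\lambda)$ reaches $\log K$. Beyond that length, no tuning that keeps the mean cost convex attains it. The previously recommended attraction weight already fails at half this length.
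\end{abstract}

\section{Introduction}
Sparsity aware adaptive filters are intended for long impulse responses with few active taps. The $l_0$ LMS filter \cite{gu} draws small taps towards zero and leaves large ones alone, and Eksioglu and Tanc \cite{eksioglu} brought such attractors to RLS. Other sparse RLS filters are based on expectation maximization \cite{babadi} or coordinate descent \cite{angelosante}.

Mukhopadhyay, Das and Chakraborty \cite{source} adapted the method of Su et al.\ \cite{su} to derive the steady state MSD of $l_0$ RLS. Their later paper \cite{das} retains the curvature of the attractor, and Gao et al.\ \cite{gao} model the transient of $l_1$ RLS. All three replace the sample covariance by its mean and take tap errors to be Gaussian. The replacement needs $N(1-\lambda)\ll1$, which excludes the long filters for which sparsity matters most. For unpenalized RLS, large system analyses are available \cite{xiao,vakili}. For the batch estimator with the same penalty, known in statistics as the minimax concave penalty, oracle properties and error bounds are known \cite{zhang,loh}. Neither theory covers $l_0$ RLS, which takes one discontinuous step per sample and never solves the batch problem.

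The present work removes the restriction $N(1-\lambda)\ll1$ from the steady state theorem of \cite{source}. Theorem~\ref{thm:msd} gives the MSD of long filters, and Theorem~\ref{thm:lower} bounds it from below. If extrapolated, the formula of \cite{source} would predict oracle performance whenever $N(1-\lambda)\ll K$. Corollary~\ref{cor:threshold} shows that the true limit is $\log K$.

The proof borrows the suffix averaging argument of Shamir and Zhang \cite{shamir}, the block decomposition of Cand\`es, Romberg and Tao \cite{crt}, and the idea of Loh and Wainwright \cite{loh} that restricted curvature absorbs concavity inside an $l_1$ ball. The additional step is a tapwise estimate for the sign nonlinearity (Lemma~\ref{lem:relay}). It turns an $l_1$ bound on the chattering taps into an $l_2$ bound of the right order.

\section{Preliminaries}
The observations are $y_n=x_n^Ts+\nu_n$, $n\ge0$, where $s\in\mathbb R^N$ has $K$ nonzero entries. The input and noise powers are $P_x$ and $P_\nu$. Put $\Phi_n=\sum_{m=0}^n\lambda^{n-m}x_mx_m^T$. From any deterministic $w_N$, the $l_0$ RLS filter runs for $n>N$ as
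\begin{equation}\label{eq:alg}
w_n=w_{n-1}+\Phi_n^{-1}x_n(y_n-x_n^Tw_{n-1})+\kappa\Phi_n^{-1}g(w_{n-1}).
\end{equation}
Here $\kappa,\beta>0$, and $g$ acts entrywise, with $g(t)=\beta^2t-\beta\sgn t$ for $|t|\le1/\beta$ and $g(t)=0$ otherwise. Write
\[
D_n=\E\|w_n-s\|^2,\qquad D_\infty=\limsup_{n\to\infty}D_n,
\]
and
\[
\eps=1-\lambda,\quad \ell=\log\frac1\eps,\quad \alpha=N\eps,\quad
\sigma^2=\frac{P_\nu}{P_x},\quad a=\frac{\kappa\beta}{P_x},\quad \mu=\frac{\kappa\beta^2}{P_x}.
\]
Dividing $x_n,y_n$ by $\sqrt{P_x}$ and $\kappa$ by $P_x$ does not change $w_n$, so the lemmas and proofs take $P_x=1$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Index sets as subscripts denote subvectors and submatrices.

\section{Modelling and assumptions}
As in \cite{su,source}, the taps are divided into
\[
\mathcal C_0=\{k:s_k=0\},\quad \mathcal C_S=\{k:0<|s_k|\le1/\beta\},\quad L=\mathcal C_L=\{k:|s_k|>1/\beta\}.
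\]
Define
\[
\tau=|L|\eps,\qquad \chi=\frac{\tau}{e^\tau-1},\qquad \varphi(\tau)=\frac{\tau}{1-e^{-\tau}}-1,
\]
with $\chi=1$ and $\varphi=0$ at $\tau=0$. Split $J=\mathcal C_0\cup\mathcal C_S$ into $Z=\{k\in J:\chi|s_k|\le a\}$ and $A=J\setminus Z$. Let $w^*$ be the following firm threshold \cite{firm} of $s$:
\[
w_k^*=0\ \ (k\in Z),\qquad w_k^*=\frac{\chi s_k-a\sgn s_k}{\chi-\mu}\ \ (k\in A),\qquad w^*_k=s_k\ \ (k\in L).
\]
Finally, set $b=s-w^*$, $B=\|b\|^2$ and
\begin{equation}\label{eq:Delta}
\Gamma=(1+\alpha)^2e^\alpha,\qquad G=\sigma^2+\Gamma(a^2+B),\qquad
\Delta=\frac{\eps\sqrt N\,G+\sqrt{\eps BG}}{a}.
\end{equation}

Fix $\eta\in(0,1/4]$. Throughout, the positive constants $c,C,c_0$ depend only on $\eta$, the constant $c_0$ is small, and $\eps$ is below a bound depending only on $\eta$. The assumptions are as follows.
\begin{enumerate}[label=\bfseries B.\arabic*,ref=B.\arabic*]
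\item\label{b1} The $x_n$ are independent $\mathcal N(0,P_xI)$ vectors. The noise is independent of them, i.i.d., centered and without atoms, and $\E\exp(\eta\nu_n^2/P_\nu)\le2$.
\item\label{b2} $\tau\le1/\eta$, and neither $\beta|s_k|$ nor $\chi|s_k|/a$ lies in $(1-\eta,1+\eta)$ for any $k$.
\item\label{b3} $\mu\le c_0$, and either (i) $\mu\Gamma\le c_0$, or (ii) $\eps\Gamma\beta^2(G+a\|s\|_1)\le\ell^{-13}$.
\item\label{b4} $\eps G\le\ell^{-13}a^2$.
\end{enumerate}
Some comments on their roles are in order.
\begin{enumerate}
\item They concern only the data and the parameters. Nothing is assumed about the iterates, so assumptions A.5--A.7 of \cite{source} are dropped. Its white input and independence assumptions are kept in \ref{b1}.
\item Assumption \ref{b2} keeps the taps away from the two corners of the threshold rule. It also gives $c\le\chi\le1$. Assumption \ref{b3} limits the concavity of the penalty, and in particular gives $\mu<\chi/2$.
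\item Assumption \ref{b4} excludes very weak attraction. It holds for small $\eps$ if $a,\sigma$ are fixed and $\alpha,B$ are bounded. It implies $\alpha\le\ell$.
\item The approximation $\eps\Phi_n\approx I$, which is A.3 of \cite{source}, fails unless $\alpha$ is small. The next lemma takes its place.
\end{enumerate}

At time $m$, let $X$ have rows $x_0^T,\dots,x_m^T$, let $X_L$ consist of its columns in $L$, and let $\Lambda=\mathrm{diag}(\lambda^m,\dots,1)$. Suppressing $m$ when convenient, put
\[
R=\eps\Phi_m,\quad H=R_{LL}^{-1}R_{LJ},\quad W=\Lambda-\Lambda X_L\Phi_{LL}^{-1}X_L^T\Lambda,\quad
\Sigma=R_{JJ}-R_{JL}H=\eps X_J^TWX_J .
\]
Also put $r=\lfloor1/(\eps\ell^3)\rfloor$ and $\vartheta=\ell^2\eps\sqrt N$. An event holds \emph{with overwhelming probability} (w.o.p.) if, at all sufficiently large times, it fails with probability at most $Ce^{-c\ell^2}$. This property survives intersections of $\eps^{-C}$ events.

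\begin{lem}\label{lem:matrix}
Assume \ref{b1} and $\alpha\le\ell$. Let $L$ be any index set with $\tau=|L|\eps\le1/\eta$, and let $J$ be its complement. Then w.o.p.:
\begin{enumerate}[label=(\alph*)]
\item $\|R\|\le C\ell$ and $\|R^{-1}\|\le C(1+\alpha)e^\alpha$;
\item $|\eps\tr W-\chi|\le C\vartheta$;
\item for all $S\subset J$ and $S'\subset L$ of size at most $4r$, the eigenvalues of $R_{L\cup S,L\cup S}$ lie in $[c,C]$, and $\|\Sigma_{SS}-\chi I\|+\|H_{S'S}\|\le C/\ell$.
\end{enumerate}
Moreover, for large $m$,
\begin{equation}\label{eq:phi}
\phi_m:=\E\|\Phi_{LL}^{-1}X_L^T\Lambda\|_F^2=(1+O(\vartheta))\,\varphi(\tau).
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:matrix}. The calculation is of the type used for unpenalized RLS in \cite{xiao,vakili}. It is included because its error bounds are needed.
\end{proof}

\section{Performance analysis}
\subsection{Mean convergence analysis}
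Let the \emph{reference filter} $\bar w_n$ minimize $\sum_{m\le n}\lambda^{n-m}(y_m-x_m^Tw)^2$ subject to $w_J=w_J^*$. When $\mathcal C_S$ is empty, this is the oracle RLS filter, which knows the support of $s$.

\begin{thm}\label{thm:track}
Under \ref{b1}--\ref{b4}, from every initial vector,
\[
\limsup_{n\to\infty}\|\E w_n-w^*\|\le\limsup_{n\to\infty}\big(\E\|w_n-\bar w_n\|^2\big)^{1/2}\le C\ell^9\Delta .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

Up to this error, a tap in $A$ has bias $\kappa g(s_k)/(\chi P_x-\kappa\beta^2)$. This is the bias found in \cite{das}, with the input power reduced from $P_x$ to $\chi P_x$. A tap in $Z$ is held at zero and has bias $-s_k$. The sign assumption of \cite{source,das} excludes this behaviour for nonzero taps.

\subsection{Mean square convergence analysis}
\subsubsection{\textbf{Steady state mean square deviation}}
The main result is the following.

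\begin{thm}\label{thm:msd}
Under \ref{b1}--\ref{b4},
\begin{equation}\label{eq:msd}
\limsup_{n\to\infty}\big|\sqrt{D_n}-\sqrt{D^*}\big|\le C\ell^9\Delta,\qquad
D^*=B+\Big(\frac{\tau}{1-e^{-\tau}}-1\Big)\Big(\frac{P_\nu}{P_x}+B\Big).
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:msd}.
\end{proof}

The length $N$ enters only through the remainder. Suppose that $\alpha$ and $\mu$ are small and $A=\mathcal C_S$. Then $D^*$ reduces to $|L|\eps\sigma^2/2+(\kappa/P_x)^2\sum_{k\in\mathcal C_S}g^2(s_k)$, the large tap and bias terms of \cite{source}. In general, \eqref{eq:msd} is nonlinear in the number of large taps, and the bias acts on those taps as additional noise.

\subsubsection{\textbf{Lower bound on the steady state deviation}}
The next bound holds for arbitrarily long filters and places no condition on the magnitudes of the nonzero taps.

\begin{thm}\label{thm:lower}
Assume \ref{b1}, $K\eps\le1/\eta$, $N\ge\max(4,2K)$ and $\kappa\beta^2\le P_x$. Then
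\begin{equation}\label{eq:lower}
\sqrt{D_\infty}\ge ce^{-C\sqrt\alpha}\,\eps\sqrt N\left[\min\Big(\frac{\sigma^2}a,\frac\sigma{\sqrt\eps}\Big)+a\min\Big(e^\alpha,\frac1\eps\Big)\right].
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The condition $\kappa\beta^2\le P_x$ says that the mean penalized cost is convex. The first term in \eqref{eq:lower} is noise that the attractor has not yet removed. The second is the chatter of the attractor, amplified by the ill conditioned gain matrix.

When both theorems apply and $B=0$, \eqref{eq:lower} gives $\sqrt{D_\infty}\ge ce^{-C\sqrt\alpha}\Delta$. Since $\alpha\le\ell$, it follows that $D_\infty=\eps^{o(1)}(D^*+\Delta^2)$. Thus the remainder has the right order, up to a factor $\eps^{o(1)}$, whenever it dominates.

The first corollary replaces the gain $K/N$ obtained in \cite{source}.

\begin{cor}\label{cor:prop}
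Let $\eps\to0$ under \ref{b1}--\ref{b3}, with $a,\sigma$ fixed, $B$ bounded and $\alpha\le1/\eta$. Then $D_\infty=D^*+O(\ell^9\sqrt\eps)$. If also $\mathcal C_S=\emptyset$ and $\ell^{18}\alpha/K\to0$, the ratio to the steady state MSD of conventional RLS is
\[
\frac{D_\infty}{D_{\rm RLS}}=(1+o(1))\frac{\varphi(K\eps)}{\varphi(N\eps)} .
\]
\end{cor}
\begin{proof}
Since $G$ is bounded, \ref{b4} holds and $\Delta=O(\sqrt\eps)$. In the second case $B=0$, $\Delta^2=O(\alpha\eps)$ and $D^*=\sigma^2\varphi(K\eps)\ge\sigma^2K\eps/2$. Equation \eqref{eq:phi}, applied to the set of all taps, gives $D_{\rm RLS}=(1+o(1))\sigma^2\varphi(N\eps)$.
\end{proof}

For longer filters, let $\eps\to0$ under \ref{b1} with
\begin{equation}\label{eq:scaling}
K=\eps^{-\gamma+o(1)},\quad 0<\gamma<1,\qquad N\eps=(\theta+o(1))\ell,\quad\theta>0 .
\end{equation}
The oracle MSD is asymptotic to $D_{\rm or}=\sigma^2\varphi(K\eps)=\sigma^2\eps^{1-\gamma+o(1)}$. The point $\theta=\gamma$ corresponds to $N(1-\lambda)\sim\log K$.

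\begin{cor}\label{cor:threshold}
Assume \eqref{eq:scaling}.
\begin{enumerate}
\item Uniformly over all tunings with $\kappa\beta^2\le P_x$, one has $D_\infty\ge\sigma^2\eps^{\max(1-\theta,0)+o(1)}$. In particular, $D_\infty/D_{\rm or}\to\infty$ if $\theta>\gamma$.
\item Let the nonzero taps have moduli within a constant factor of the smallest one, $s_{\min}=\sigma\eps^{-\delta+o(1)}$, where $\delta\ge0$. Suppose $\theta<1$ and $\delta>\gamma+\theta/2-1$, and choose
\begin{equation}\label{eq:tuning}
\beta=2/s_{\min},\qquad \kappa\beta=\sqrt{P_xP_\nu}\;e^{-N(1-\lambda)/2}.
\end{equation}
Then $D_\infty/D_{\rm or}\to1$ if $\theta<\gamma$, and $D_\infty=\sigma^2\eps^{1-\theta+o(1)}$ if $\theta\ge\gamma$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $M=\min(e^\alpha,1/\eps)$. Both $\sigma^2/a+aM$ and $\sigma/\sqrt\eps$ are at least $\sigma\sqrt M$. Hence \eqref{eq:lower} gives $D_\infty\ge ce^{-C\sqrt\alpha}\alpha\sigma^2\eps M$, which proves the first part.

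Under \eqref{eq:tuning}, $\mu=\eps^{\theta/2+\delta+o(1)}\to0$, \ref{b2} holds, $B=0$ and $G=\sigma^2\eps^{o(1)}$. Moreover,
\[
\eps G/a^2=\eps^{1-\theta+o(1)},\quad \eps\Gamma\beta^2G=\eps^{1-\theta+2\delta+o(1)},\quad
\eps\Gamma\beta^2a\|s\|_1=\eps^{1-\theta/2-\gamma+\delta+o(1)}.
\]
So \ref{b3}(ii) and \ref{b4} hold, and $\Delta^2=\sigma^2\eps^{1-\theta+o(1)}$. Now apply Theorem~\ref{thm:msd} and the first part.
\end{proof}

If $\gamma\le2/3$, the condition on $\delta$ holds for all $\theta<\gamma$ with $\delta=0$. The threshold is then sharp at a fixed signal to noise ratio per tap. If $\delta\ge1/2$, it is sharp for every $\gamma<1$.

When $\mathcal C_S=\emptyset$, the optimal weight of \cite{source} simplifies to $\kappa\beta=(1+O(\eps))\sqrt{P_xP_\nu}$, which does not depend on $N$. The exponential factor in \eqref{eq:tuning} cannot be omitted.

\begin{cor}
Assume \eqref{eq:scaling}, $\kappa\beta^2\le P_x$ and $\kappa\beta\asymp\sqrt{P_xP_\nu}$. Then $D_\infty/D_{\rm or}\to\infty$ if $\theta>\gamma/2$, and $D_\infty/\sigma^2\to\infty$ if $\theta>1/2$.
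\end{cor}
\begin{proof}
With $a\asymp\sigma$, \eqref{eq:lower} gives $D_\infty\ge\sigma^2\eps^{1-2\min(\theta,1)+o(1)}$.
\end{proof}

\section{Conclusion}
The steady state MSD of $l_0$ RLS has been determined for filters as long as their memory, and longer. Oracle performance persists up to $N\approx(\log K)/(1-\lambda)$, provided that the attraction is weakened as the filter grows.

The results are asymptotic, and the powers of $\ell$ have not been optimized. They retain the independence assumption, so they do not cover a tapped delay line. The upper bound excludes very weak attraction, and it gives the order of the zero tap contribution but not its constant. Two cases of the threshold remain open: tunings with $\kappa\beta^2>P_x$, and attainability for $\gamma>2/3$ at a fixed signal to noise ratio per tap.

\appendices
\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
The following standard facts are used. Let $Y$ be an $M\times p$ standard Gaussian matrix, $F$ a fixed matrix and $t>0$. By Gordon's inequalities and Gaussian concentration \cite{gordon,ds}, each of
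\begin{equation}\label{eq:gauss}
\sigma_{\min}(Y)\ge\sqrt M-\sqrt p-t,\qquad \|FY\|\le\|F\|_F+(\sqrt p+t)\|F\|
\end{equation}
fails with probability at most $e^{-t^2/2}$. If $z$ has independent centered entries of sub-Gaussian norm at most $C$, the Hanson--Wright inequality \cite{rv} states that
\begin{equation}\label{eq:hw}
\Pr\big(|z^TFz-\E z^TFz|>t\big)\le2\exp\big(-c\min(t^2/\|F\|_F^2,\ t/\|F\|)\big).
\end{equation}
In this appendix and the next, $T=\lceil\eps^{-2}\rceil$.

\subsection{Eigenvalues}
Let $S$ be a set of $p\le\ell/\eps$ taps. Keep only the latest $M=p+\lceil1/\eps\rceil$ regressors, whose weights are at least $ce^{-p\eps}$. Apply the first bound in \eqref{eq:gauss} with $t=(\sqrt M-\sqrt p)/2$, so that $t^2\ge c/(\eps(1+p\eps))$. Apply the second to all regressors, with $F=(\eps\Lambda)^{1/2}$ and $t=\eps^{-1/2}$. This gives
\[
\frac{ce^{-p\eps}}{1+p\eps}I\preceq R_{SS}\preceq C(1+p\eps)I
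\]
except with probability $2\exp(-c/(\eps(1+p\eps)))$. Part (a) follows. There are at most $(N+1)^{4r}\le\exp(C/(\eps\ell^2))$ sets of size at most $4r$, so the eigenvalue claim in (c) follows by a union bound.

The diagonal entries of $(Y^TY)^{-1}$ are inverse chi-square variables with $M-p+1>1/\eps$ degrees of freedom. Bounding the norm by the trace gives
\begin{equation}\label{eq:moment}
(\E\|R_{SS}^{-1}\|^8)^{1/8}\le Cpe^{p\eps}\le\eps^{-3}.
\end{equation}
All these bounds remain valid if one regressor is deleted.

\subsection{Traces}
If $L$ is empty, (b) and \eqref{eq:phi} are immediate. Otherwise, let
\[
v_j=x_{L,m-j},\quad Q=\Phi_{LL}^{-1},\quad Q_j=(\Phi_{LL}-\lambda^jv_jv_j^T)^{-1},\quad t_j=v_j^TQ_jv_j .
\]
Then $Qv_j=Q_jv_j/(1+\lambda^jt_j)$. The identity $\tr(Q\Phi_{LL})=|L|$ and the definition of $W$ give
\[
\tau=\eps\sum_j\frac{\lambda^jt_j}{1+\lambda^jt_j},\qquad \eps\tr W=\eps\sum_j\frac{\lambda^j}{1+\lambda^jt_j}.
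\]
In these sums and those below, the terms with $j>T$ have total expectation at most $e^{-c/\eps}$, by \eqref{eq:moment}. They can therefore be discarded.

Since $v_j$ is independent of $Q_j$, and $\|Q_j\|\le C\eps$ w.o.p., \eqref{eq:hw} gives $|t_j-\tr Q_j|\le\vartheta$ w.o.p. The matrix $Q_j-Q$ has rank one and lies between $0$ and $Q_j$. Hence w.o.p.\ $t_j=\tr Q+O(\vartheta)$ for all $j\le T$, and $\tr Q\le C$.

The sum $\eps\sum_j\lambda^jf(\lambda^j)$ is a Riemann sum for $\int_0^1f$ with mesh at most $\eps$. The first identity therefore gives $\tau=\log(1+\tr Q)+O(\vartheta)$, so that $t_j=\bar t+O(\vartheta)$ with $\bar t=e^\tau-1$. The second gives $\eps\tr W=\int_0^1(1+z\bar t)^{-1}dz+O(\vartheta)=\chi+O(\vartheta)$. This is (b).

Write $\simeq$ for equality up to a factor $1+O(\vartheta)$. For $i=1,2$, Jensen's inequality gives $\E\tr Q^i\ge|L|\eps^i$. Also $0\le\tr Q_j^i-\tr Q^i\le2\|Q_j\|^{i+1}\|v_j\|^2$, and the last quantity has mean $O(|L|\eps^{i+1})$. Exceptional events are negligible by \eqref{eq:moment} and Cauchy--Schwarz. Thus, for $j\le T$,
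\[
\E v_j^TQ^iv_j=\E\frac{v_j^TQ_j^iv_j}{(1+\lambda^jt_j)^i}\simeq\frac{\E\tr Q^i}{(1+\lambda^j\bar t)^i}.
\]
Insert this into $|L|=\sum\lambda^jv_j^TQv_j$, $\tr Q=\sum\lambda^jv_j^TQ^2v_j$ and $\phi_m=\E\sum\lambda^{2j}v_j^TQ^2v_j$. Evaluating the three Riemann sums yields
\[
\tau\simeq\chi\,\E\tr Q,\qquad \eps\,\E\tr Q\simeq e^{-\tau}\E\tr Q^2,\qquad
\eps\phi_m\simeq\frac{\chi-e^{-\tau}}{\bar t}\,\E\tr Q^2 .
\]
Hence $\phi_m\simeq\chi e^\tau-1=\varphi(\tau)$.

\subsection{Sparse blocks}
Condition on $X_L$, and note that $\|W\|\le1$ and $\|W\|_F^2\le1/\eps$. Fix unit vectors $v,v'$. Inequality \eqref{eq:hw} applies to $v^T\Sigma v-\eps\tr W$. The variable $v'^THv$ is centered Gaussian, with variance at most $\|\Phi_{LL}^{-1}\|$, which is at most $C\eps$ w.o.p. Each therefore exceeds $C_1/\ell$ in modulus with probability at most $2\exp(-cC_1^2/(\eps\ell^2))$.

The $1/4$-nets of the unit spheres on all supports of size at most $4r$ contain at most $\exp(C/(\eps\ell^2))$ pairs $(v,v')$. A union bound with $C_1$ large completes (c), by (b) and $\vartheta\le1/\ell$.

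\section{Proof of Theorem~\ref{thm:track}}\label{app:track}
\subsection{Identities and the good event}
Put
\[
u_m=\kappa g(w_m),\qquad h_m=w_m-w^*,\qquad d_m=w_m-\bar w_m,\qquad q_m=R_mw_m-\eps X^T\Lambda y,
\]
where $y$ and $\nu$ collect the outputs and noises up to time $m$. Note that $d_J=h_J$. By \eqref{eq:alg}, for every $v$,
\begin{equation}\label{eq:exact}
\Phi_{m+1}(w_{m+1}-v)=\lambda\Phi_m(w_m-v)+u_m+x_{m+1}(y_{m+1}-x_{m+1}^Tv).
\end{equation}
(The case $v=s$ is used for $l_1$ RLS in \cite{gao}.) In particular, $q_{m+1}=\lambda q_m+\eps u_m$, and $\|u_m\|_\infty\le a$.

Let $\clip$ be the entrywise projection onto $[-1/\beta,1/\beta]$. Then
\begin{equation}\label{eq:kkt}
u_m=-a\sgn w_m+\mu\clip w_m,\qquad \chi b=a\varsigma-\mu\clip w^*,
\end{equation}
where $\varsigma_k=\sgn w_k^*$ off $Z$, and $|\varsigma_k|=\chi|s_k|/a\le1-\eta$ on $Z$. On $A$, \ref{b2} gives $\chi|w_k^*|\ge\eta a$ and $|b_k|\ge\eta a$. Hence $|A|\le B/(\eta a)^2\le r$ by \ref{b4}.

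The vector $e=y-Xw^*=\nu+X_Jb_J$ is independent of $X_L$. Its entries are i.i.d.\ and centered, with variance $\sigma^2+B\le G$ and sub-Gaussian norm at most $C\sqrt G$. The reference filter satisfies
\begin{equation}\label{eq:ref}
\bar w_L-s_L=\Phi_{LL}^{-1}X_L^T\Lambda e .
\end{equation}
So $\E\bar w_m=w^*$, which gives the first inequality of the theorem.

Next, $Rd=\eps X^TWe+q$ and $X_L^TW=0$. Eliminating $d_L$ gives
\begin{equation}\label{eq:schur}
d_L=R_{LL}^{-1}q_L-Hd_J,\qquad \chi d_J=\zeta+q_J+\chi b_J+\xi,
\end{equation}
where
\[
\zeta=\eps\big(X_J^TWe-(\tr W)b_J\big),\qquad \xi=(\chi I-\Sigma)d_J-H^Tq_L+(\eps\tr W-\chi)b_J .
\]

We have $w_m-s=R^{-1}(\eps X^T\Lambda\nu+q_m)$, $\|q_m\|_\infty\le a+\lambda^{m-N}\|q_N\|_\infty$ and $a^2\le G\le a^2/\eps$. With \eqref{eq:moment} and \eqref{eq:ref}, these imply, for large $m$,
\begin{equation}\label{eq:crude}
\E\|h_m\|^4+\E\|d_m\|^4\le\eps^{-C}a^4 .
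\end{equation}

Fix a large $n$, and let $\Theta_j=\sum_{i=0}^{j-1}\lambda^i$, so that $\frac12\min(j,1/\eps)\le\Theta_j\le1/\eps$. W.o.p., Lemma~\ref{lem:matrix}(a)--(c) and the following bounds hold whenever all time indices lie in $[n-T^2,n+1]$:
\begin{gather}
\|h_m\|\le e^{\ell^2}a,\qquad \|q_m\|_\infty\le2a,\qquad \|\bar w_m-w^*\|_\infty\le\ell\sqrt{\eps G},\label{eq:g1}\\
(y_m-x_m^Tv)^2\le\ell^2(\sigma^2+\|v-s\|^2)\quad\text{for }v=w^*\text{ and for }v=w_j,\ j<m,\label{eq:g2}\\
\|\zeta_m\|_\infty\le\ell^2\sqrt{\eps G},\qquad \|\zeta_m-\lambda^j\zeta_{m-j}\|_\infty\le\ell^2\eps\sqrt{G\Theta_j}.\label{eq:g3}
\end{gather}
The first two bounds in \eqref{eq:g1} follow from Markov's inequality. The third, and \eqref{eq:g2}, are conditional sub-Gaussian tail bounds.

For \eqref{eq:g3}, observe that $z^TW_mz=\min_v\sum_{i\le m}\lambda^{m-i}(z_i-x_{L,i}^Tv)^2$. So $F=W_m-\lambda^jW_{m-j}$, with zero padding, satisfies $0\preceq F\preceq\Lambda$. Its quadratic form vanishes when the last $j$ entries of $z$ are those predicted by the minimizer at time $m-j$. Hence $F$ has rank at most $j$, and $\|F\|_F^2\le2\Theta_j$. Given $X_L$, apply \eqref{eq:hw} to $X_k^TFe$, viewed as a form in the independent entries of $X_k$ and $(e-b_kX_k)/\sqrt G$. Its mean is $b_k\tr F$, which proves the second bound. Taking $F=W_m$ proves the first.

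The rest of the argument, until its last paragraph, is deterministic on this event.

\subsection{Energy estimate}
Let $\rho(w)=\sum_k\int_0^{|w_k|}(a-\mu t)_+dt$, and set
\[
\pi_m=\rho(w_m)-\rho(w^*),\qquad V_m(v)=(w_m-v)^TR_m(w_m-v),\qquad V_m=V_m(w^*).
\]
For $M\succ0$, vectors $p,x$ and a scalar $t$,
\[
(p+xt)^T(M+xx^T)^{-1}(p+xt)=\max_z\{2z^Tp-z^TMz+2t\,x^Tz-(x^Tz)^2\}\le p^TM^{-1}p+t^2 .
\]
Apply this to \eqref{eq:exact} with $M=\lambda\Phi_m$. By Lemma~\ref{lem:matrix}(a), $u_m^T\Phi_m^{-1}u_m\le C\Gamma a^2\le CG$. Using \eqref{eq:g2}, we get, for $v=w^*$ or $v=w_j$ with $j\le m$,
\begin{equation}\label{eq:energy}
V_{m+1}(v)\le\lambda V_m(v)+2\eps u_m^T(w_m-v)+C\eps\ell^2(G+\|v-w^*\|^2).
\end{equation}
The function $\rho-a\|\cdot\|_1$ has the $\mu$-Lipschitz gradient $-\mu\clip$. So \eqref{eq:kkt} gives
\begin{align}
2u_m^T(w_m-v)&\le2\rho(v)-2\rho(w_m)+\mu\|w_m-v\|^2,\label{eq:weak}\\
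\pi_m&\ge\eta a\|h_{Z,m}\|_1-\sqrt B\|h_m\|-\tfrac\mu2\|h_m\|^2.\label{eq:pi0}
\end{align}
Lemma~\ref{lem:matrix}(a) also gives
\begin{equation}\label{eq:rough}
\|h_m\|^2\le C\Gamma V_m,\qquad \|h_m\|_1^2\le C\Gamma V_m/\eps,\qquad \sqrt B\|h_m\|\le V_m/8+CG .
\end{equation}
Throughout the window, $V_m\le C\ell e^{2\ell^2}a^2$. Any $T$ contractions by the factor $1-\eps/2$ reduce this bound below $G$.

We first confine $h_m$ to an $l_1$ ball. Under \ref{b3}(i), \eqref{eq:weak}--\eqref{eq:rough} give $2u_m^Th_m\le V_m/2+CG$, so $V_m\le C\ell^2G$ after $T$ steps. In this case $\eps\Gamma\beta^2G=\mu^2\Gamma\eps G/a^2\le\ell^{-13}$. Under \ref{b3}(ii), use $u_m^Tw_m\le0$ to get $u_m^Th_m\le a\|s\|_1$. Then $V_m\le C\ell^2(G+a\|s\|_1)$ after $T$ steps. In both cases $\eps\Gamma\beta^2V_m\le C\ell^{-11}$, and \eqref{eq:rough} gives
\begin{equation}\label{eq:ball}
\beta\|h_m\|_1\le r/\ell\qquad(m\ge n-T^2+T).
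\end{equation}

At time $m$, sort $Z$ by decreasing $|h_{k,m}|$ into blocks $Z_0,Z_1,\dots$ of size $r$, the last possibly shorter. Each entry of a block is bounded by the mean modulus of the preceding block. There is only one block if $N\le r$. Therefore
\begin{equation}\label{eq:shell}
\Upsilon_m:=\sum_{i\ge1}\|h_{Z_i,m}\|\le\min\big(r^{-1/2},\sqrt N/r\big)\|h_{Z,m}\|_1 .
\end{equation}
By Lemma~\ref{lem:matrix}(c), $c\|h_{L\cup A\cup Z_0}\|\le\sqrt{V_m}+C\Upsilon_m$. Thus
\begin{equation}\label{eq:re}
\|h_m\|^2\le CV_m+C\|h_{Z,m}\|_1^2/r .
\end{equation}
Since $\mu=a\beta$, \eqref{eq:ball} now gives $\mu\|h_m\|^2\le C\mu V_m+Ca\|h_{Z,m}\|_1/\ell$. For small $c_0$ and $\eps$, \eqref{eq:pi0} improves to
\begin{equation}\label{eq:pi}
\pi_m\ge\tfrac\eta2a\|h_{Z,m}\|_1+2\mu\|h_m\|^2-V_m/4-CG .
\end{equation}
Combining this with \eqref{eq:energy} and \eqref{eq:weak},
\[
V_{m+1}\le(1-3\eps/4)V_m-\eps\pi_m+C\eps\ell^2G\le(1-\eps/2)V_m+C\eps\ell^2G .
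\]
Hence $V_m\le C\ell^2G$ for $m\ge n-T^2+2T$. Summing the first inequality over the next $T$ steps shows that $\pi_{m_1}\le C\ell^2G$ at some time $m_1\in[n-T^2+2T,\,n-T^2+3T]$.

\subsection{An $l_1$ bound at every time}
We prove by induction that $\pi_t\le\ell^6G$ for $m_1\le t\le n$, using suffix averages as in \cite{shamir}. At any $m\ge m_1$ where this bound holds, \eqref{eq:pi}, \eqref{eq:re} and \ref{b4} give
\begin{equation}\label{eq:l1}
\|h_{Z,m}\|_1\le C\ell^6G/a,\qquad \|h_m\|^2\le C\ell^2G+C\ell^{15}\eps G^2/a^2\le C\ell^2G .
\end{equation}
Suppose it holds on $[m_1,t-1]$, and let $\bar\pi_j$ be the mean of $\pi_j,\dots,\pi_t$. For $m_1\le j<t$, sum \eqref{eq:energy} with $v=w_j$ over $j\le m\le t$. Since $V_j(w_j)=0$ and $V_m(w_j)\ge0$, \eqref{eq:weak} and \eqref{eq:l1} yield
\[
\bar\pi_j-\pi_j\le C\ell^4G+\frac{\mu\|h_t\|^2}{t-j+1}.
\]
Now $\bar\pi_{j+1}-\bar\pi_j=(\bar\pi_j-\pi_j)/(t-j)$ and $\bar\pi_t=\pi_t$. Telescope, using $\sum_{i\le T^2}1/i\le C\ell$ and $\frac1{p+1}+\sum_{i=1}^p\frac1{i(i+1)}=1$. This gives
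\[
\pi_t\le\pi_{m_1}+C\ell^5G+\mu\|h_t\|^2\le C\ell^5G+\pi_t/2,
\]
where the last step uses \eqref{eq:pi}. So $\pi_t\le C\ell^5G\le\ell^6G$, and the induction is complete. By \eqref{eq:shell} and \eqref{eq:l1},
\begin{equation}\label{eq:tail}
\Upsilon_m\le C\ell^9\Delta\qquad(m_1\le m\le n).
\end{equation}

\subsection{A tapwise estimate}
It remains to control the largest entries of $d_J$. Fix $t\in[m_1+T,n]$. Define $\omega_i=\lambda^{i-1}/\Theta_i$, and note that $\sum_i\omega_i\le1+\log(1/\eps)=1+\ell$. For $k\in J$, set
\[
\hat d_k=\eps\sum_{i=1}^T\lambda^{i-1}|d_{k,t-i}|,\qquad \hat\xi_k^2=\xi_{k,t}^2+\sum_{i=1}^T\omega_i\xi_{k,t-i}^2,\qquad
\iota_k=\begin{cases}\ell^4\eps G/a,&k\in Z,\\ \ell^2\sqrt{\eps G},&k\in A.\end{cases}
\]
Then $\iota_k\ge\eps a$. Also $\|\iota\|\le C\ell^4\Delta$, because $|A|\le CB/a^2$.

\begin{lem}\label{lem:relay}
For every $k\in J$, $|d_{k,t}|\le C(\mu\hat d_k+\hat\xi_k+\iota_k)$.
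\end{lem}
\begin{proof}
Drop the index $k$. By \eqref{eq:kkt}, $u_m+\chi b=-f_m+f_m'$, where $f_m=a(\sgn w_m-\varsigma)$ and $|f'_m|\le\mu|d_m|$. For $t-T\le m\le t$, put
\[
p_m=\eps\sum_{i=t-T}^{m-1}\lambda^{m-1-i}f'_i,\qquad z_m=\zeta_m+q_m+\chi b-p_m .
\]
Then $\chi d_m=z_m+p_m+\xi_m$ by \eqref{eq:schur}. Also $|z_{t-T}|\le4a$ and $\lambda^i|p_{t-i}|\le\mu\hat d$ for $0\le i\le T$. By \eqref{eq:g3},
\begin{equation}\label{eq:z}
\Big|z_t-\lambda^jz_{t-j}+\eps\sum_{i=1}^j\lambda^{i-1}f_{t-i}\Big|\le\ell^2\eps\sqrt{G\Theta_j}.
\end{equation}
Furthermore,
\[
f_m\ge\eta a-2a\one\{d_m\le0\}\quad(k\in Z),\qquad f_m\ge-2a\one\{\chi d_m\le-\eta a\}\quad(k\in A).
\]
These two bounds also hold for $(-f_m,-d_m)$, so we may assume $z:=z_t\ge0$. It suffices to prove $z\le C\hat\xi$ when $z\ge C_1(\mu\hat d+\iota)$, for a large constant $C_1$.

Let $j\in[1,T]$ be the least index with $\lambda^jz_{t-j}\le z/2$. It exists because $4a\lambda^T\le\eps a$. For $1\le i<j$ we have $z_{t-i}+p_{t-i}\ge z/4$, and hence
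\[
\chi d_{t-i}\ge z/4-|\xi_{t-i}| .
\]
Put $\mathcal E=\sum_{1\le i<j}\lambda^{i-1}\xi_{t-i}^2$, so that $\mathcal E/\Theta_j\le\hat\xi^2$.

If $k\in Z$ and $i<j$, then $d_{t-i}\le0$ forces $\xi_{t-i}^2\ge z^2/16$. Thus \eqref{eq:z} gives
\[
\frac z2\le-\eps\eta a\Theta_j+2\eps a+\frac{32\eps a\mathcal E}{z^2}+\ell^2\eps\sqrt{G\Theta_j}
\le-\frac{\eps\eta a\Theta_j}2+\frac{32\eps a\mathcal E}{z^2}+C\iota .
\]
As $z/2\ge C\iota$, it follows that $z^2\le64\mathcal E/(\eta\Theta_j)$.

If $k\in A$ and $i<j$, then $\chi d_{t-i}\le-\eta a$ forces $\xi_{t-i}^2\ge(z/4+\eta a)^2\ge\eta az$. Thus \eqref{eq:z} gives $z/2\le3\iota+2\eps\mathcal E/(\eta z)$. Hence $z^2\le8\eps\mathcal E/\eta\le8\mathcal E/(\eta\Theta_j)$.
\end{proof}

\subsection{Closing the recursion}
Let $M_d$ and $M_q$ be the maxima of $\|d_{J,m}\|$ and $\|q_{L,m}\|$ over $[t-T,t]$. At each of these times, split $d_J$ along $A\cup Z_0,Z_1,Z_2,\dots$, and use Lemma~\ref{lem:matrix}(b),(c) and \eqref{eq:tail}. For all $S\subset J$ and $S'\subset L$ of size at most $2r$, this gives
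\begin{equation}\label{eq:sparse}
\|\xi_{S,m}\|+\|d_{S',m}\|\le C\big(M_d/\ell+M_q+\ell^8\Delta\big).
\end{equation}
Here we used \eqref{eq:schur}, $\|H_{LS}\|\le C$ and $\vartheta\sqrt B\le\ell^2\Delta$.

Take $S=A\cup Z_0$, with $Z_0$ the first block at time $t$. Square the bound of Lemma~\ref{lem:relay} and sum over $S$. Since $\|\hat d\|\le M_d$ and $\sum\omega_i\le1+\ell$, \eqref{eq:tail} and \eqref{eq:sparse} give
\begin{equation}\label{eq:dJ}
\|d_{J,t}\|\le C(\mu+\ell^{-1/2})M_d+C\sqrt\ell\,M_q+C\ell^9\Delta .
\end{equation}

For $k\in L$, \ref{b2}, \ref{b4} and \eqref{eq:g1} give $|\bar w_{k,m}|\ge1/\beta$, because $a\le1/\beta$. So $|u_{k,m}|=\mu(1/\beta-|w_{k,m}|)_+\le\mu|d_{k,m}|$. Also $u_{k,m}\ne0$ implies $|h_{k,m}|\ge\eta/\beta$. By \eqref{eq:ball}, this happens for at most $r$ taps. Applying \eqref{eq:sparse} to those taps, we get
\begin{equation}\label{eq:qL}
\|q_{L,t}\|\le\lambda^TM_q+C\mu\big(M_d/\ell+M_q+\ell^8\Delta\big).
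\end{equation}

Set $\Psi_m=\|d_{J,m}\|+\ell\|q_{L,m}\|$. For small $c_0$ and $\eps$, \eqref{eq:dJ} and \eqref{eq:qL} imply
\[
\Psi_t\le\tfrac12\max_{t-T\le m\le t}\Psi_m+C\ell^9\Delta\qquad(m_1+T\le t\le n).
\]
So the maximum of $\Psi$ over $[m_1+iT,n]$ is halved, up to $C\ell^9\Delta$, each time $i$ increases by one. This can be done $T-3$ times, starting from the bounds \eqref{eq:g1}. Since $\Delta\ge\eps a$, we obtain $\Psi_n\le C\ell^9\Delta$. By \eqref{eq:schur} and the block decomposition, $\|d_n\|\le C(\Psi_n+\Upsilon_n)\le C\ell^9\Delta$.

By \eqref{eq:crude} and Cauchy--Schwarz, the complement of the good event contributes at most $\eps^{-C}e^{-c\ell^2}a^2\le\Delta^2$ to $\E\|d_n\|^2$. This proves the theorem.

\section{Proof of Theorem~\ref{thm:msd}}\label{app:msd}
By \eqref{eq:ref} and the independence of $e$ and $X_L$,
\[
\E\|\bar w_n-s\|^2=B+(\sigma^2+B)\phi_n .
\]
By \eqref{eq:phi}, the square root of this quantity differs from $\sqrt{D^*}$ by at most $C\vartheta\sqrt G$. This is at most $C\ell^2\Delta$, since $\sqrt G\le G/a$. Theorem~\ref{thm:track} and the triangle inequality in $L^2$ finish the proof.

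\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume $D_\infty<\infty$. For every $N$, the second bound in \eqref{eq:gauss} gives $(\E\|\Phi_m\|^2)^{1/2}\le C(1+\alpha)/\eps$. As before, $u_m=\kappa g(w_m)$.

\subsection{The chatter term}
Let $N_0=N-K$, $p=\lceil N_0/(4+\sqrt\alpha)\rceil$ and $j=N_0-p\ge1$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $\mathcal C_0$ and orthogonal to $x_n,\dots,x_{n-j+1}$. Its range is a uniformly distributed $p$-dimensional subspace of $\mathbb R^{\mathcal C_0}$. Multiplying \eqref{eq:alg} by $\Pi\Phi_n$ gives
\begin{equation}\label{eq:proj}
\Pi u_{n-1}=\lambda^j\Pi\Phi_{n-j}(w_n-w_{n-1}).
\end{equation}

For a fixed $v\in\{\pm1\}^{\mathcal C_0}$ and $0<t<1$, one has $\Pr(\|\Pi v\|^2\le tp)\le(et)^{p/2}$ \cite[Lemma 2.2]{dg}. Take $t=e^{-3}4^{-N_0/p}$ and sum over the $2^{N_0}$ sign vectors. With probability at least $1-e^{-p}\ge1/2$,
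\[
\min_v\|\Pi v\|\ge e^{-3/2}2^{-N_0/p}\sqrt p\ge ce^{-C\sqrt\alpha}\sqrt N .
\]
Each entry of $w_{n-1}$ is affine in $\nu_{n-1}$, with an almost surely nonzero slope. As the noise has no atoms, $\sgn w_{n-1}$ almost surely has entries $\pm1$. On $\mathcal C_0$, the vector $u_{n-1}+a\sgn w_{n-1}$ has norm at most $\mu\|w_{n-1}-s\|$.

Take expected norms in \eqref{eq:proj}, use Cauchy--Schwarz, and let $n\to\infty$. Then
\[
ce^{-C\sqrt\alpha}a\sqrt N\le\big(\mu+C\lambda^j(1+\alpha)/\eps\big)\sqrt{D_\infty}.
\]
Since $\mu\le1$ and $\lambda^j\le Ce^{-\alpha+\sqrt\alpha}$, this gives the second term of \eqref{eq:lower}.

\subsection{The noise term}
Now let $1\le j\le1/\eps$. Iterating \eqref{eq:exact} with $v=s$ gives
\[
\Phi_n(w_n-s)-\lambda^j\Phi_{n-j}(w_{n-j}-s)=\sum_{i=0}^{j-1}\lambda^ix_{n-i}\nu_{n-i}+\sum_{i=0}^{j-1}\lambda^iu_{n-i-1}.
\]
Given the noise, the first sum is an isotropic Gaussian vector. Here $\lambda^i\ge1/4$, and $\E|\nu_n|\ge c\sigma$ by \ref{b1}. So its expected norm is at least $c_1\sigma\sqrt{Nj}$ for a constant $c_1>0$. The second sum has norm at most $aj\sqrt N$. Hence
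\[
C(1+\alpha)\eps^{-1}\sqrt{D_\infty}\ge\sqrt N\,(c_1\sigma\sqrt j-aj).
\]
If $a\le c_1\sigma/2$, the choice $j=\lfloor\min(1/\eps,\,c_1^2\sigma^2/(4a^2))\rfloor$ gives the first term of \eqref{eq:lower}. Otherwise $\sigma^2/a\le Ca$, and the first term is bounded by a constant times the second. Averaging the two lower bounds completes the proof.

\begin{thebibliography}{99}
\bibitem{gu} Y. Gu, J. Jin, and S. Mei, ``$l_0$ norm constraint LMS algorithm for sparse system identification,'' \emph{IEEE Signal Process. Lett.}, vol. 16, pp. 774--777, 2009.
\bibitem{eksioglu} E. M. Eksioglu and A. K. Tanc, ``RLS algorithm with convex regularization,'' \emph{IEEE Signal Process. Lett.}, vol. 18, pp. 470--473, 2011.
\bibitem{babadi} B. Babadi, N. Kalouptsidis, and V. Tarokh, ``SPARLS: The sparse RLS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 58, pp. 4013--4025, 2010.
\bibitem{angelosante} D. Angelosante, J. A. Bazerque, and G. B. Giannakis, ``Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm,'' \emph{IEEE Trans. Signal Process.}, vol. 58, pp. 3436--3447, 2010.
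\bibitem{source} S. Mukhopadhyay, B. K. Das, and M. Chakraborty, ``Performance analysis of $l_0$ norm constrained recursive least squares algorithm,'' arXiv:1602.03283, 2016.
\bibitem{su} G. Su, J. Jin, Y. Gu, and J. Wang, ``Performance analysis of $l_0$ norm constraint least mean square algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 60, pp. 2223--2235, 2012.
\bibitem{das} B. K. Das, S. Mukhopadhyay, and M. Chakraborty, ``Convergence analysis of $l_0$-RLS adaptive filter,'' arXiv:1710.09259, 2017.
\bibitem{gao} W. Gao, J. Chen, C. Richard, W. Shi, and Q. Zhang, ``Transient performance analysis of the $\ell_1$-RLS,'' arXiv:2109.06749, 2021.
\bibitem{xiao} W. Xiao and M. L. Honig, ``Large system transient analysis of adaptive least squares filtering,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 7, 2005.
\bibitem{vakili} A. Vakili and B. Hassibi, ``A Stieltjes transform approach for analyzing the RLS adaptive filter,'' in \emph{Proc. Allerton Conf.}, 2008.
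\bibitem{zhang} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol. 38, pp. 894--942, 2010.
\bibitem{loh} P.-L. Loh and M. J. Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol. 16, pp. 559--616, 2015.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.
\bibitem{crt} E. J. Cand\`es, J. Romberg, and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 59, pp. 1207--1223, 2006.
\bibitem{firm} H.-Y. Gao and A. G. Bruce, ``WaveShrink with firm shrinkage,'' \emph{Statist. Sinica}, vol. 7, pp. 855--874, 1997.
\bibitem{gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, pp. 265--289, 1985.
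\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001, pp. 317--366.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol. 18, no. 82, 2013.
\bibitem{dg} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol. 22, pp. 60--65, 2003.
\end{thebibliography}
\end{document}
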